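# Weighted search in fixed dimension with $d\log r+O(1)$ oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an additive constant, the worst-case number of oracle calls needed by weighted multidimensional search in each fixed dimension $d\ge2$. Given $n$ weighted affine functions, all but a $1/r$ fraction of the weight can be resolved with $d\log_2 r+O(1)$ calls and $O(n)$ additional work. This matches the counting bound for $r\le n$. With polynomial work, a single search resolves every function $h$ within its first $d\log_2(W/w(h))+O(1)$ calls, where $w(h)$ is the weight of $h$ and $W$ is the total weight.

Keywords: Algorithms, computational geometry, multidimensional search, linear decision trees, cuttings.

## 1 Introduction

We study the rate at which oracle calls can be exchanged for resolved weight in Megiddo's multidimensional search [7, 9, 15]. In applications to convex optimization, each call typically requires solving an optimization problem of lower dimension, so the calls are worth counting carefully. We begin with the setting.

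Fix $d\ge2$ and an unknown point $\lambda^*\in\mathbf R^d$. To *resolve* an affine function $h$ is to determine whether $h(\lambda^*)$ is negative, zero, or positive. One call to the oracle resolves any affine function of our choice. The input is a set $\mathcal H$ of $n$ affine functions with positive weights $w(h)$ summing to $W$. Logarithms are to base 2, and all constants may depend on $d$. Algorithms are deterministic, and their work apart from oracle calls is measured on a real RAM with square roots. Agarwala and Fernández-Baca [2] proved the following.

**Theorem 1** *For $d=2$, three oracle calls and $O(n)$ work suffice to resolve functions of total weight at least $W/4$.*

Iterating their algorithm leaves weight at most $W/r$ after about $7.23\log r$ calls. The weighted algorithms for higher dimensions [1, 3] can be iterated in the same way; that of Agarwal, Sharir, and Toledo [1] spends on the order of $d^3\log d$ calls per halving.

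Resolving all of $\mathcal H$ is point location in an arrangement by a linear decision tree. For this problem, Ezra and Sharir [10] obtained a coefficient of $\log n$ that is nearly quadratic in $d$. Hopkins, Kane, Lovett, and Mahajan [13] obtained one of order $d\log^2d$, using randomization. In the plane, the point location method of Seidel and Adamy [16], applied to a cutting [6] of size $O(r^2)$, gives $2\log r+O(\sqrt{\log r})$ calls once the whole cutting has been built.

In the other direction there is a standard counting bound. Take $n$ equally weighted hyperplanes in general position. They form $\Phi(n)=\sum_{i\le d}\binom ni$ regions. An algorithm making at most $k$ calls has at most $2^k$ outcomes in which no answer is zero, and these correspond to open convex sets whose union is dense. If at most $n/r$ functions remain unresolved, each such set meets at most $\Phi(\lfloor n/r\rfloor)$ regions. Hence $k\ge d\log r-O(1)$ for $1\le r\le n$.

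Can a search reach this bound, so that only a constant number of calls is wasted in the entire run? We show that it can, in every fixed dimension and without giving up linear work.

**Theorem 2** *For fixed $d\ge2$ and any $r\ge1$, all of $\mathcal H$ except for a subset of weight at most $W/r$ can be resolved with at most $d\log r+O(1)$ oracle calls and $O(n)$ work. All of $\mathcal H$ can be resolved with at most $d\log n+O(1)$ calls and $O(n)$ work. The constants do not depend on $r$.*

One search can also meet many such targets at once.

**Theorem 3** *Fix $d\ge2$. Let $w_1,\dots,w_J$ be nonnegative weight functions on $\mathcal H$ with $\sum_jw_j(\mathcal H)\le1$, and let $\varepsilon_1,\dots,\varepsilon_J\in(0,1]$. There is a single search in which, for every $j$, the unresolved functions have $w_j$-weight less than $\varepsilon_j$ after at most $d\log(1/\varepsilon_j)+O(1)$ calls. Its work is polynomial in $n$, $J$, and $\max_j\log(1/\varepsilon_j)$.*

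For example, give each $h$ its own weight function, concentrated on $h$, and let both its mass and its threshold be $\frac12(w(h)/W+1/n)$. This yields a $d$-dimensional form of weighted binary search.

**Corollary 1** *For fixed $d\ge2$, there is a search with work polynomial in $n$ that resolves every $h\in\mathcal H$ within its first $d\log(W/w(h))+O(1)$ calls.*

No general position is assumed. For $d\ge3$ we know of no published bound even of the form $(d+o(1))\log n$. Our additive constants are large, however, and we make no claim when $d$ grows with $n$.

Several ingredients are borrowed. Charging a hierarchical cutting to the vertices of the arrangement, and estimating their number from a sample, are ideas of Chazelle [6]; see also de Berg and Schwarzkopf [5]. The use of a few weighted multiway searches is found in [16]. We also use the projection method of Dobkin and Lipton [8] and alphabetic codes in the manner of Gilbert and Moore [11]. The usual analysis of a weighted multiway search loses a constant number of calls each time one is performed. Our main task is to make these losses summable.

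## 2 The algorithm

We spend $d$ calls on the signs of the coordinates of $\lambda^*$, and reflect axes so that they are nonnegative. The map $x\mapsto y=x/(1+\sum x_i)$ takes the nonnegative orthant into the closure of the open simplex $\Delta=\{y:y_i>0,\ \sum y_i<1\}$. The function $a\cdot x+a_0$ has the same sign at $x$ as $a\cdot y+a_0(1-\sum y_i)$ has at $y$, and this correspondence between affine functions is a bijection. We may therefore assume that $\lambda^*$ lies in the closure of $\Delta$ and that we know which facets contain it. Constant functions need no calls. We identify the others with their zero hyperplanes.

A *cell* is a nonempty bounded intersection of finitely many open halfspaces. A hyperplane *crosses* a cell if it meets it. The search maintains a *current cell* $K$, initially $\Delta$, whose closure contains $\lambda^*$. We call the oracle only on hyperplanes that cross $K$. We then replace $K$ by its part on the reported side, choosing either side if the answer is zero.

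**Observation 1** *A hyperplane that does not cross the current cell can be resolved without further calls.*

Indeed, the points consistent with all known signs form the relative interior $Z$ of a face of the closure of $K$. An affine function that does not vanish on $K$ has constant sign on $Z$, so it suffices to evaluate it at one point of $Z$. Such a point can be found in time polynomial in the number of calls made.

Let $\omega$ be a nonnegative weight function on a finite family of hyperplanes. For a cell $X$, write $\omega[X]$ for the total weight of the hyperplanes crossing $X$. Define the *vertex measure*
$$v_\omega(X)=\sum\omega(h_1)\cdots\omega(h_d),$$
where the sum is over the ordered $d$-tuples whose intersection is a single point lying in $X$. Note that $v_\omega(X)\le\omega[X]^d$.

Both of our searches consist of repeated applications of the following procedure, which is constructed in Section 3.

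**Lemma 1** *There are constants $b\ge2$ and $c\ge1$ and a procedure* REFINE *with the following property. Its input consists of the current cell $K$, an open simplex $\sigma\supseteq K$, a weight function $\omega$, a number $m>0$ with $\omega[\sigma]\le m$, a measure $\mu$ of finite support, and a number $e>0$. It produces a new current cell $K'$ and an open simplex $\sigma'$ such that $K'\subseteq\sigma'\subseteq\sigma$ and $\omega[\sigma']\le m/(2b)$. The number $k$ of calls it makes satisfies*
$$2^{k/2}\Big(\sqrt{\mu(K')}+e\Big)\le\sqrt{\mu(K)}+e\,b^{d/2}\Big(\frac1{16}+c\sqrt{v_\omega(K)/m^d}\Big).\tag{1}$$
*Its work is polynomial in the sizes of the supports of $\omega$ and $\mu$, the number of inequalities defining $K$, and $\log(2+\mu(K)/e^2)$.*

Inequality (1) says that each call halves $\mu$, up to an error governed by $e$. If $K$ contains few vertices, the factor $1/16$ absorbs the error. If it contains many, the error can be charged to the vertex measure.

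### 2.1 One target

We prove Theorem 2. Replace each $h$ by $\lceil nw(h)/W\rceil$ copies of unit weight. This gives a list $L_0$ of at most $2n$ hyperplanes; let $v$ be its vertex measure. It suffices to leave at most $n/r$ copies unresolved. For $r=n+1$ this resolves everything, so we may assume $r\le n+1$.

Let $\tau=\lceil\log_b2r\rceil$, and for $0\le t\le\tau$ put
$$m_t=2nb^{-t},\qquad \delta_t=\big(1+\min\{t,\tau-t\}\big)^{-2}.$$
Thus $\delta_0=\delta_\tau=1$, $\delta_{t+1}\le4\delta_t$, and $\sum_t\delta_t<4$. After $t$ stages we have a current cell $K_t$, an open simplex $\sigma_t\supseteq K_t$, and the list $L_t$ of copies crossing $\sigma_t$, with $|L_t|\le m_t$. At the start, $K_0=\sigma_0=\Delta$, and we resolve and delete the copies that miss $\Delta$. We stop early if a list becomes empty.

To save work, we run REFINE on a sample. For a set $V$ of at most $d+1$ points, the *range* of $V$ consists of the hyperplanes that have points of $V$ strictly on both sides. A sublist $A\subseteq L$ is an *$\alpha$-approximation* if, for every range, the fractions of $A$ and of $L$ lying in it differ by at most $\alpha$. The ranges induced on any $s$ hyperplanes can be listed in time $s^{O(1)}$ from their arrangement. Under this condition, Matoušek [14] computes, for $\alpha\le1/2$, an $\alpha$-approximation of size $(1/\alpha)^{O(1)}$ in time $|L|(1/\alpha)^{O(1)}$.

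To pass from $t$ to $t+1$, set
$$\delta=\delta_{t+1},\qquad\beta=\frac{\delta}{8(1+2c)b^{d/2}},\qquad\alpha=\beta^2/d,$$
and proceed as follows.

**Step 1.** Compute an $\alpha$-approximation $A$ of $L_t$. Let $\omega$ give weight $|L_t|/|A|$ to each member of $A$, and let $\mu=v_\omega/m_t^d$.

**Step 2.** Apply REFINE to $K_t,\sigma_t,\omega,m_t,\mu$, with $e=2\delta b^{-d/2}$. Call its output $K_{t+1},\sigma_{t+1}$.

**Step 3.** Let $L_{t+1}$ consist of the members of $L_t$ that cross $\sigma_{t+1}$. Resolve the others by Observation 1.

The hyperplanes crossing $\sigma_{t+1}$ form a range, and $\alpha\le1/(2b)$. Therefore $|L_{t+1}|\le m_t/(2b)+\alpha m_t\le m_{t+1}$, as required.

We now count the calls. As in [6], every cell $X\subseteq\sigma_t$ satisfies
$$|v_\omega(X)-v(X)|\le d\alpha|L_t|^d.$$
To see this, change the weights from those of $L_t$ to $\omega$ in one position of the $d$-tuple at a time. Fix the other $d-1$ hyperplanes. They contribute nothing unless they meet in a line that intersects $X$ in an open segment. In that case the hyperplanes that complete the tuple form the range of the two endpoints, whose weight changes by at most $\alpha|L_t|$. Summing over the fixed hyperplanes and the $d$ positions gives the bound. It follows that
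$$\Big|\sqrt{\mu(X)}-\sqrt{v(X)/m_t^d}\Big|\le\beta.\tag{2}$$

Put $u_t=\sqrt{v(K_t)/m_t^d}$, so that $u_t\le1$. Suppose the stage makes $k$ calls. By (2), the left side of (1) is at least
$$2^{k/2}\big(b^{-d/2}u_{t+1}-\beta+2\delta b^{-d/2}\big)\ge2^{k/2}b^{-d/2}(u_{t+1}+\delta).$$
The right side of (1) equals $(1+2c\delta)\sqrt{\mu(K_t)}+\delta/8$, which by (2) is at most $(1+2c\delta)u_t+\delta/4$. Since $\delta/4\le\delta_t$, we obtain
$$2^{k/2}b^{-d/2}(u_{t+1}+\delta_{t+1})\le(1+2c\delta_{t+1})(u_t+\delta_t).$$
Let $k_t$ be the number of calls in the first $t$ stages. Multiplying these inequalities gives $2^{k_t/2}b^{-dt/2}\delta_t\le2\exp(8c)$, that is,
$$k_t\le dt\log b+2\log(1/\delta_t)+O(1).\tag{3}$$
As $2\log(1/\delta_t)\le4\log(1+\tau-t)$, we have $k_t\le d\tau\log b+O(1)=d\log r+O(1)$ for all $t\le\tau$. At the end at most $m_\tau\le n/r$ copies are unresolved.

Finally, $1/\delta_{t+1}\le(t+2)^2$, and by (3) the cell $K_t$ is defined by $O(t+1)$ inequalities. The stage that starts from $L_t$ therefore takes time $(|L_t|+1)(t+2)^{O(1)}$. Since $|L_t|\le2nb^{-t}$ and $\tau=O(\log 2n)$, these times sum to $O(n)$. This proves Theorem 2.

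### 2.2 Many targets

We prove Theorem 3. Discard any $w_j$ that is identically zero. Let $t_j$ be the least integer with $b^{-t_j}<\varepsilon_j$, and let $\tau=\max_jt_j$. We increase the influence of each weight function as its deadline approaches. For $0\le t\le\tau$, define
$$\omega_t=\sum_{j:\,t_j\ge t}2^{t-t_j}w_j,\qquad Q_t=\omega_t(\mathcal H),\qquad\mu_t=\sum_{s=t}^{\tau}\frac{v_{\omega_s}}{Q_s}.$$
Then $\omega_{t+1}\le2\omega_t$, $0<Q_t\le1$, and $\sum_tQ_t\le2$. Because $d\ge2$, we also have $\mu_0(\Delta)\le\sum_sQ_s^{d-1}\le2$.

Starting from $K_0=\sigma_0=\Delta$, we maintain $\omega_t[\sigma_t]\le b^{-t}$. To pass from $t$ to $t+1$, apply REFINE to $K_t,\sigma_t,\omega_t$, with
$$m=b^{-t},\qquad\mu=\mu_{t+1},\qquad e=b^{-d(t+1)/2},$$
and resolve the hyperplanes that miss $\sigma_{t+1}$. The invariant is preserved, since $\omega_{t+1}[\sigma_{t+1}]\le2\omega_t[\sigma_{t+1}]\le b^{-t-1}$.

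By the Cauchy–Schwarz inequality,
$$\sqrt{\mu_{t+1}(K_t)}+c\sqrt{v_{\omega_t}(K_t)}\le\sqrt{1+c^2Q_t}\,\sqrt{\mu_t(K_t)}.$$
If the stage makes $k$ calls, (1) therefore gives
$$2^{k/2}\Big(\sqrt{\mu_{t+1}(K_{t+1})}+b^{-d(t+1)/2}\Big)\le\sqrt{1+c^2Q_t}\,\Big(\sqrt{\mu_t(K_t)}+b^{-dt/2}\Big).$$
Multiplying over the first $t$ stages yields $2^{k_t/2}b^{-dt/2}\le(1+\sqrt2)\exp(c^2)$. Hence $k_t\le dt\log b+O(1)$ for every $t$.

After $t_j$ stages we have thus made at most $d\log(1/\varepsilon_j)+O(1)$ calls. Since $w_j\le\omega_{t_j}$, the unresolved $w_j$-weight is then at most $b^{-t_j}<\varepsilon_j$. Every $\mu_t$ is supported on at most $n^d$ points, and $\mu(K)/e^2\le2b^{d\tau}$ in every stage, so the work is polynomial as claimed. This proves Theorem 3.

## 3 Refining a cell

It remains to prove Lemma 1. In Section 3.1 we show how to search an ordered family of hyperplanes while halving a given measure almost exactly at each call. In Section 3.2 we organize the search for $\sigma'$ as a short sequence of such searches with few possible outcomes.

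### 3.1 The sweep query

A *sweep* of a cell $K$ consists of an index $j$ and affine functions $\varphi_0,\dots,\varphi_p$ of $x_1,\dots,x_{j-1}$ such that
$$\varphi_0<\varphi_1<\dots<\varphi_p\quad\text{and}\quad\varphi_0<x_j<\varphi_p\qquad\text{throughout }K.$$
Its *walls* are the hyperplanes $x_j=\varphi_i$ with $0<i<p$. Its *pieces* are the nonempty sets among $K_i=K\cap\{\varphi_{i-1}<x_j<\varphi_i\}$.

**Lemma 2** *Suppose we are given a sweep of the current cell $K$, a number $e_i>0$ for each piece $K_i$, and a measure $\mu$ of finite support. We can reach a current cell $K'$ contained in some piece $K_i$, using a number $k$ of calls that satisfies*
$$2^{k/2}\Big(\sqrt{\mu(K')}+e_i\Big)\le\sqrt{\mu(K)}+15\Big(\sum_le_l^2\Big)^{1/2}.$$

*Proof.* Let $B$ be the square of the right side. Put $a_i=\sqrt{\mu(K_i)}$ and $\ell_i=(a_i+15e_i)^2$. The triangle inequality for the Euclidean norm gives $\sum\ell_i\le B$. We can therefore place disjoint half-open intervals $I_i$ of lengths $\ell_i$ in $[0,B)$, in the order of the pieces.

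Call an interval *dyadic* if it is obtained from $[0,B)$ by repeated halving. Let $\mathcal D_i$ consist of the maximal dyadic subintervals of $I_i$ that have length at least $e_i^2$. The smallest dyadic length that is at least $e_i^2$ is less than $2e_i^2$. Hence $\mathcal D_i$ covers all of $I_i$ except for length at most $4e_i^2$. It contains at most two intervals of each length, so
$$\sum_{D\in\mathcal D_i}\sqrt{|D|}\le\frac{2\sqrt{\ell_i}}{1-2^{-1/2}}<7\sqrt{\ell_i}.$$
Give $D\in\mathcal D_i$ the *capacity* $(\sqrt{|D|}-e_i)^2$. The capacities in $\mathcal D_i$ sum to at least
$$\ell_i-4e_i^2-14e_i\sqrt{\ell_i}=(a_i+15e_i)(a_i+e_i)-4e_i^2>\mu(K_i).$$

Now cut $K_i$ into open slices by hyperplanes $x_j=(1-\theta)\varphi_{i-1}+\theta\varphi_i$, with $\theta$ increasing from 0 to 1. Take the intervals of $\mathcal D_i$ from left to right. For each, advance $\theta$ as far as possible subject to the new open slice having measure at most the capacity. If $\theta$ stops before 1, then the slice together with its upper boundary in $K_i$ has measure greater than the capacity. This cannot happen for every interval, so $\theta$ reaches 1. Discard the empty slices and their intervals.

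The slices of all pieces are now assigned, in order, to disjoint dyadic intervals. Descend the tree of dyadic intervals from $[0,B)$ until an assigned interval is reached. If only one half of the present interval contains assigned intervals, move to it without a call. Otherwise, call the oracle on the upper bounding hyperplane of the last slice of the left half. This hyperplane separates the slices of the two halves, and we move to the indicated half.

On reaching an assigned interval $D\in\mathcal D_i$, the current cell $K'$ is its slice. We have $2^k\le B/|D|$ and $\sqrt{\mu(K')}+e_i\le\sqrt{|D|}$, which proves the inequality. ∎

A *plan* for $K$ is a tree of cells with root $K$, in which the children of each internal node are the pieces of a sweep of that node. Intersecting every node with a smaller cell, and deleting empty nodes, gives a plan for that cell.

**Lemma 3** *Suppose we are given a plan for the current cell $K$ with height at most $q$ and at most $M$ leaves, a measure $\mu$ of finite support, and $e>0$. We can reach a current cell $K'$ contained in a leaf, using a number $k$ of calls that satisfies*
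$$2^{k/2}\Big(\sqrt{\mu(K')}+e\Big)\le\sqrt{\mu(K)}+15^q\sqrt M\,e.$$

*Proof.* We use induction on $q$. There is nothing to do if the root is a leaf. Otherwise, let $M_i$ be the number of leaves in the subtree of the child $K_i$, and apply Lemma 2 with $e_i=15^{q-1}\sqrt{M_i}\,e$. After $k'$ calls we have a cell $K''\subseteq K_i$ with
$$2^{k'/2}\Big(\sqrt{\mu(K'')}+e_i\Big)\le\sqrt{\mu(K)}+15^q\sqrt M\,e.$$
Restrict the subtree of $K_i$ to $K''$. By induction, $k''$ further calls lead to a cell $K'$ with $2^{k''/2}(\sqrt{\mu(K')}+e)\le\sqrt{\mu(K'')}+e_i$. Combining the two inequalities completes the proof. ∎

### 3.2 Finding a plan

We need two geometric tools. The first is a variant, for convex regions, of the vertex-sensitive cuttings of [5, 6]. It rests on the following known results.

*The net theorem* [12]. For any probability distribution on a range space of bounded VC-dimension and any $\rho\ge2$, a sample of $O(\rho\log\rho)$ independent draws hits every range of probability greater than $1/\rho$, with probability greater than $1/2$.

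*The zone theorem* [4]. In an arrangement of $s$ hyperplanes in $\mathbf R^d$, the regions crossed by the boundary of a convex set have $O(s^{d-1}\log s)$ faces in total.

**Lemma 4** *There is a constant $c_1\ge1$ with the following property. Let $X$ be a cell contained in an open simplex $\sigma$, let $m>0$ satisfy $\omega[\sigma]\le m$, and let $\rho\ge2$. Then $\sigma$ contains a family of at most*
$$c_1(\rho\log\rho)^d\Big(\frac1\rho+\frac{v_\omega(X)}{m^d}\Big)$$
*disjoint open simplices whose closures cover $X$, each of which meets $X$ and is crossed by weight at most $m/\rho$. For fixed $\rho$, such a family can be found in polynomial time.*

*Proof.* Make $s=O(\rho\log\rho)$ independent draws. Each draw selects a hyperplane $h$ crossing $\sigma$ with probability $\omega(h)/m$, and selects nothing with the remaining probability. Let $U$ count the ordered $d$-tuples of drawn hyperplanes that meet in a single point of $X$. Its expectation is at most $s^dv_\omega(X)/m^d$. By Markov's inequality and the net theorem, there is an outcome for which $U\le2s^dv_\omega(X)/m^d$ and every open simplex in $\sigma$ missed by the sample is crossed by weight at most $m/\rho$.

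Form the arrangement of this sample and the facet hyperplanes of $\sigma$. Subdivide barycentrically each region $P$ that meets $X$, and keep the simplices that meet $X$. These have the required properties, apart from their number. There is one simplex for each *flag* of $P$, that is, each maximal chain of faces. It therefore suffices to show that these regions have $O(U+s^{d-1}\log s)$ flags in total.

Choose a compact convex set $Y\subset X$ whose interior meets each of the regions. To remove degeneracies, translate the hyperplanes by small generic amounts. Each $P$ becomes a simple polytope $P'$ that still meets the interior of $Y$. Every vertex of $P'$ is determined by $d$ hyperplanes whose intersection, before the translation, was a vertex of $P$. Thus the normal fan of $P'$ refines that of $P$, so $P'$ has at least as many flags as $P$. Being simple, $P'$ has $d!$ flags per vertex.

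If $P\not\subseteq Y$, then $P'$ is crossed by the boundary of $Y$. By the zone theorem, these regions contribute $O(s^{d-1}\log s)$ flags. If $P\subseteq Y$, all vertices of $P$ lie in $X$, so every vertex of $P'$ comes from a tuple counted by $U$. A vertex of the translated arrangement belongs to $2^d$ regions, so these regions contribute $O(U)$ flags.

For fixed $\rho$, we can try all samples of at most $s$ hyperplanes and keep the smallest resulting family that obeys the weight bound. ∎

The second tool is the projection method of [8]. What matters for us is that its set of walls does not depend on the cell being searched.

**Lemma 5** *For every finite set $G$ of hyperplanes there is a set $G^*$ of at most $d|G|^{2^{d-1}}$ hyperplanes with the following property. Every cell has a plan of height $d$ whose walls belong to $G^*$ and whose leaves are not crossed by any member of $G$.*

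*Proof.* Put $G_d=G$. Given a set $G_j$ of hyperplanes in $\mathbf R^j$, each member is either parallel to the $x_j$-axis or the graph of an affine function of $x_1,\dots,x_{j-1}$. For $j\ge2$, let $G_{j-1}$ consist of the projections to $\mathbf R^{j-1}$ of the members of the first kind and of the nonempty intersections of two distinct graphs. Let $G_0$ be empty. Then $|G_{j-1}|\le|G_j|^2$. Regard all these hyperplanes as hyperplanes in $\mathbf R^d$, and let $G^*=\bigcup_jG_j$.

Suppose no member of $G_{j-1}$ crosses a given cell. Then the members of $G_j$ of the first kind miss the cell, and the graphs are strictly ordered over it. Together with two suitable constants $\varphi_0$ and $\varphi_p$, the graphs form a sweep, and no member of $G_j$ crosses its pieces. Applying this for $j=1,\dots,d$ gives the plan. ∎

We can now describe REFINE. Fix an integer $\rho\ge4$ so large that $\kappa=c_1(\log\rho)^d$ satisfies
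$$225^d\kappa\le\rho/2.\tag{4}$$
Let $T\ge1$ be an integer constant, to be chosen below, and put $b=\rho^T/2$.

**Step 1.** Build a tree of simplices with root $\sigma$ and levels $0,\dots,T$. A simplex $S$ at level $i$ meets $K$ and satisfies $\omega[S]\le m/\rho^i$. If $i<T$, its children are given by Lemma 4, applied to the cell $K\cap S$ in $S$ with weight bound $m/\rho^i$. Let $G(S)$ be the set of facet hyperplanes of these children.

**Step 2.** Build a plan for $K$ as follows, beginning with $K$ *attached* to $\sigma$. Expand a cell attached to a simplex $S$ of level less than $T$ by Lemma 5, with $G=G(S)$. Each resulting cell meets a child of $S$. It is not crossed by the facet hyperplanes of that child, and so lies inside it. Attach the cell to that child and continue.

**Step 3.** Search the plan by Lemma 3. Return the resulting cell $K'$, and let $\sigma'$ be the level-$T$ simplex to which its leaf is attached.

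Clearly $K'\subseteq\sigma'\subseteq\sigma$ and $\omega[\sigma']\le m/\rho^T=m/(2b)$. The plan has height $q=dT$. We must bound its number $M$ of leaves.

Let $\nu=v_\omega(K)/m^d$, so that $\nu\le1$, and let $N_i$ be the number of simplices at level $i$. The simplices at one level are disjoint, so Lemma 4 gives
$$N_{i+1}\le\kappa\rho^{d-1}N_i+\kappa\rho^{d(i+1)}\nu.$$
Since $N_0=1$ and $2\kappa\le\rho$, induction yields
$$N_T\le\rho^{dT}\big((\kappa/\rho)^T+2\kappa\nu\big).\tag{5}$$

Many leaves of the plan may be attached to the same simplex, but their number grows only polynomially with $T$. By Lemma 4, every simplex has at most $2\kappa\rho^d$ children. Hence $|G(S)^*|\le g$ for a constant $g$ that does not depend on $T$. Fix a simplex at level $T$. Any two leaves attached to it lie on opposite sides of a wall of the sweep at their lowest common ancestor in the plan. That wall belongs to $G(S)^*$ for one of the $T$ ancestors $S$ of the fixed simplex. Generic points chosen from these leaves therefore lie in distinct regions of a single arrangement of at most $Tg$ hyperplanes. Consequently,
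$$M\le(Tg+1)^dN_T.\tag{6}$$

Combining (4), (5), and (6), and using $\rho^{dT}=2^db^d$, we get
$$225^qM\le b^d(2Tg+2)^d\big(2^{-T}+2\kappa\,225^{dT}\nu\big).$$
Choose $T$ so that $(2Tg+2)^d2^{-T}\le1/256$, and set $c^2=2\kappa\,225^{dT}(2Tg+2)^d$. Then
$$15^q\sqrt M\le b^{d/2}\Big(\frac1{16}+c\sqrt\nu\Big),$$
and Lemma 3 gives (1).

The tree of simplices and the plan have constant size, and both are built in polynomial time without oracle calls. Step 3 uses Lemma 2 at most $dT$ times. Each use creates $O(\log(2+\mu(K)/e^2))$ dyadic intervals and finds their slices by sorting the support points of $\mu$ in each piece by their value of $\theta$. This proves Lemma 1, and with it Theorems 2 and 3.
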